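# Efficiency of the smoothed bootstrap for local density estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Smoothed cross-validation is essentially a smoothed bootstrap, and its good properties have been derived from explicit formulae for the mean integrated squared error of a kernel estimator. We show that no formula is needed. Consider a positive density on the $d$-dimensional torus, and any estimator whose value at a point depends only on the data in a window of volume $O(n^{-\alpha})$. Let the loss be polynomially bounded, with expectation smooth in the value being estimated. With a suitable pilot bandwidth, the smoothed bootstrap estimates the risk with mean squared error at most $1+o(1)$ times the minimax error for the hardest line segment in a $C^s$ neighbourhood of the density, up to a term smaller than any power of $n$. This holds if the density has more than $\max(s+d,d/\alpha)$ derivatives. Below that threshold no choice of resampling density has the property. Under a curvature condition the same bound holds for the optimal smoothing parameter. For univariate densities with more than five derivatives, this yields efficient root $n$ bandwidth selection under $L^1$ loss, and for nonlinear combinations of kernel estimators whose limiting risk has a nondegenerate minimum.

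## 1 Introduction

The least squares cross-validated bandwidth of a kernel density estimator approaches the optimum at the relative rate $n^{-1/10}$ (Hall and Marron 1987). Hall, Marron and Park (1992) showed that presmoothing the criterion can improve this to $n^{-1/2}$. They also identified their method, smoothed cross-validation, with the smoothed bootstrap of Taylor (1989) and Faraway and Jhun (1990). Their reason for preferring it to plug-in rules was that it can be written down without an asymptotic analysis of the estimator.

Proofs that it works have nevertheless relied on such an analysis. Other root $n$ selectors were found by Chiu (1991) and Jones et al. (1991), the best variance by Fan and Marron (1992), and a regression version by Härdle et al. (1992). All of these concern linear estimators and squared error, where the risk is an explicit quadratic functional. For absolute error there are the first order results of Hall and Wand (1988), and the universal factor three of Devroye and Lugosi (1996), but we know of no efficiency theorem.

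The bootstrap itself can be run for any estimator and any loss. In that generality the risk need not have an expansion, or even a limit. It is then not clear what accuracy is possible, or whether a method designed for the particular estimator could do better.

The main point of this paper is that, for local estimators of sufficiently smooth positive densities, no method does better uniformly over a neighbourhood of the density. Whatever accuracy is attainable over a $C^s$ neighbourhood, the smoothed bootstrap attains it, with leading constant one. The user need not know the rate, and one pilot estimator serves for all estimators and losses with a given window size. The price is some smoothness beyond $s$, and we find the exact threshold. For estimation of the risk, removing diagonal terms, as smoothed cross-validation does, lowers the threshold below what any resampling density can achieve.

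Several earlier ideas are related. Beran (1982) proved that bootstrap distributions are asymptotically minimax for statistics with Edgeworth expansions. Plug-in and bias corrected estimators of functionals *assumed* to be smooth were studied by Goldstein and Messer (1992), Birgé and Massart (1995), Koltchinskii and Zhilova (2021) and Cattaneo and Jansson (2019). Here the required bounds on derivatives are deduced from the difficulty of the estimation problem, somewhat as van der Vaart (1991) deduces differentiability from the existence of regular estimators. Acharya et al. (2017) compare a single plug-in rule with all competitors for symmetric properties of discrete distributions. Oliveira et al. (2021) estimate the risk of an arbitrary rule in the normal means model, without bias at an inflated noise level. Our use of norm inequalities for polynomials resembles that of Chen et al. (2024), and our impossibility proof develops a conflict between linear and quadratic functionals noticed by Bickel and Ritov (2003).

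Section 2 gives the definitions and the idea of the argument. The main theorems are in Sect. 3, explicit rates are in Sect. 4, and proofs are in Sect. 5.

## 2 Definitions and ideas

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d/\mathbb Z^d$. The torus is used to exclude boundary and tail effects. Write $\|\cdot\|_{(s)}$ for the norm of the Hölder space $C^s$. Fix $0<s<\nu$ and $0<c_0<1<C_0$.

Let $\mathcal F$ be the class of densities with $f\ge c_0$ and $\|f\|_{(\nu)}\le C_0$. Let $\mathcal P$ be the class of continuous densities with values in $I_0=[c_0/2,2C_0]$. A quantity is called *negligible* if it is uniformly $O(n^{-A})$ for every $A$.

### 2.1 Local risks

Let $\ell_n(x,t)=\ell_n(x,t;X_1,\dots,X_n)$ be a measurable function, giving the loss incurred at $x$ when the true density there is $t$. For a probability measure $\mu_n$, the risk under the density $p$ is

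$$R_n(p)=\int E_p\,\ell_n\{x,p(x)\}\,\mu_n(dx).\tag{2.1}$$

Fix $0<\alpha<1$ and put $m=n^{1-\alpha}$. We assume that, for constants $B$ and $C_j$:

(2.2) $|\ell_n(x,t)|\le n^B$ for $t\in I_0$;

(2.3) for each $x$ there is a Borel set $W_x$, of volume at most $Bn^{-\alpha}$, such that $\ell_n(x,t)$ is unchanged when observations outside $W_x$ are moved to other points outside $W_x$;

(2.4) for each $j\ge1$, each $x$ and each $p\in\mathcal P$, the function $t\mapsto E_p\ell_n(x,t)$ on $I_0$ is within $C_jn^{-j}$ of a function whose $j$th derivative is bounded by $C_jn^Bm^{j/2}$.

A sequence of measurable functionals is a *local risk with exponent $\alpha$* if it has this form on $\mathcal P$, up to a negligible term, and is bounded by $n^B$ on densities not exceeding $n$.

Take for example $\ell_n(x,t)=\{T(x)-t\}^2$, where $T(x)$ is any polynomially bounded estimator computed from the data in $W_x$. Then (2.4) is automatic. The same is true for Hellinger loss when $T\ge0$, and for Kullback–Leibler loss when $T$ is bounded below by a power of $n$. The estimator may be discontinuous in the data, and may change arbitrarily with $n$ and $x$. For nonsmooth losses, (2.4) can come from the distribution of $T(x)$, as in Theorem 4.1.

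### 2.2 The smoothed bootstrap and its cross-validated form

Let $L$ be a kernel on $\mathbb R^d$ whose Fourier transform is even and infinitely differentiable, takes values in $[0,1]$, equals one near the origin, and vanishes outside the unit ball. Let $L_g$ be the periodization of $g^{-d}L(\cdot/g)$, and put

$$\hat f_g=n^{-1}\sum_i L_g(\cdot-X_i),\qquad g=n^{-\gamma}.$$

Let $\tilde f$ be the positive part of $\hat f_g$, rescaled to integrate to one. The smoothed bootstrap estimate of $R_n(f)$ is $R_n(\tilde f)$. It is found by running the estimator on samples from $\tilde f$. We ignore simulation error.

For the cross-validated form, divide the data into $J$ groups of equal size, discarding fewer than $J$ observations. For nonempty $S\subset\{1,\dots,J\}$ let $\tilde f_S$ be computed, with the same $g$, from the groups in $S$. Define the generalized jackknife

$$\hat R_J=\frac1{J!}\sum_S(-1)^{J-|S|}|S|^J R_n(\tilde f_S).\tag{2.5}$$

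For a quadratic functional such as integrated squared bias, and positive pilots, this retains only pairs of observations from different groups. It corresponds to the restriction $i\ne j$ in smoothed cross-validation.

### 2.3 The standard of comparison

Fix any $\eta\in(0,c_0/2]$, however small, and let $N(f)$ be the set of densities $p$ with $\|p-f\|_{(s)}\le\eta$. For a functional $\theta$ define

$$V_n(\theta,f)=\sup_{\Sigma}\ \inf_T\ \sup_{p\in\Sigma}E_p\{T-\theta(p)\}^2,$$

where $\Sigma$ ranges over line segments in $N(f)$ and $T$ over all estimators. This is Stein's (1956) hardest one dimensional subproblem: the competitor is told that the density lies on $\Sigma$. The minimax error $M_n(\theta,f)$ over the whole of $N(f)$ is at least $V_n(\theta,f)$.

We also use a modulus of continuity, as in Donoho and Liu (1991):

$$\omega_n(\theta,f)=\sup\{|\theta(p)-\theta(q)|:\ p,q\in N(f),\ \|p-q\|_2\le n^{-1/2}\}.$$

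For such $p,q$ the Kullback–Leibler divergence between the sample distributions is at most $2/c_0$. Le Cam's two point bound, and subdivision of a segment, therefore give

$$\omega_n^2\le CV_n,\qquad |\theta(p)-\theta(q)|\le(1+n^{1/2}\|p-q\|_2)\,\omega_n\quad\text{for all }p,q\in N(f).\tag{2.6}$$

### 2.4 Why no formula is needed

A window contains $O(m)$ observations. Expanding their likelihood ratio shows that $R_n(f+\delta)$ is almost a polynomial in $\delta$, of bounded degree, when $\delta$ is somewhat smaller than $m^{-1/2}$. By (2.6), this polynomial can vary only as much as the difficulty of estimating it permits.

A polynomial which varies little on a ball is nearly linear on a much smaller ball. With heavy presmoothing the error of the pilot lies in that smaller ball, so the bootstrap behaves like a sample mean. This also explains why $g$ should be much larger than the width of the window.

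## 3 Main theorems

Put

$$s_1=\max(s+d,\ d/\alpha),\qquad s_2=\max\{s+d/2,\ d/(2\alpha)\}.$$

Our main condition on the presmoothing is

$$s_1<1/(2\gamma)<\nu.\tag{3.1}$$

Call an estimator $\hat\theta$ *efficient* for $\theta_n(f)$ if, for every $A>0$, both

$$E_f\{\hat\theta-\theta_n(f)\}^2\le\{1+o(1)\}V_n(\theta_n,f)+O(n^{-A})\tag{3.2}$$

and

$$\hat\theta-\theta_n(f)=n^{-1}\sum_i\psi_{n,f}(X_i)+\Delta_n.\tag{3.3}$$

Here $E_f\psi_{n,f}(X_1)=0$, the average has mean square $O(\omega_n^2+n^{-A})$, and $E_f\Delta_n^2=o(\omega_n^2+n^{-A})$.

**Theorem 3.1** *Let $R_n$ be a local risk with exponent $\alpha$, and assume (3.1). Then $R_n(\tilde f)$ is efficient for $R_n(f)$, uniformly in $f\in\mathcal F$.*

*Remark 3.1.* Nothing is assumed about the size of $V_n$. In particular, if some method estimates the risk with mean squared error $O(n^{-1})$ over $N(f)$, then the bootstrap does so at $f$, with a constant that is no larger.

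*Remark 3.2.* The comparison is over a $C^s$ neighbourhood, while $f$ has $\nu$ derivatives. In problems whose rate keeps improving with smoothness, such as the risk at a single point, we do not claim the minimax rate over $\mathcal F$.

*Remark 3.3.* Condition (2.4) cannot be dropped. The functional $\int|p-1|$ satisfies (2.1)–(2.3) and has $\omega_n\le n^{-1/2}$. At $f=1$ its bootstrap error is of the larger order $(ng^d)^{-1/2}$.

Next let $R_n(\lambda,\cdot)$ be local risks indexed by a smoothing parameter $\lambda$ in a compact interval $I$, with constants not depending on $\lambda$. Let $\lambda_n(p)$ be a measurable choice of minimizer over $I$. If the infimum is not attained, take a point where the risk is within $e^{-n}$ of it. The bootstrap selector is $\hat\lambda=\lambda_n(\tilde f)$. We assume that the minimum is well defined, in the following sense:

(3.4) for large $n$ and $p\in N(f)$, $R_n(\cdot,p)$ differs negligibly from a function $Q_n(\cdot,p)$ which has its minimum in the interior of $I$, and whose derivatives in $\lambda$ satisfy $C^{-1}\le Q_n''\le C$ and $|Q_n'''|\le C$.

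**Theorem 3.2** *For such a family with exponent $\alpha$, assume (3.1). Then $\hat\lambda$ is efficient for $\lambda_n(f)$, uniformly over any subset of $\mathcal F$ on which (3.4) holds uniformly.*

The cross-validated estimate of risk needs less smoothness.

**Theorem 3.3** *Assume $s_2<1/(2\gamma)<\nu$. There is a $J$, depending only on $s,d,\alpha,\gamma$, such that for every local risk with exponent $\alpha$, $\hat R_J$ is efficient for $R_n(f)$, uniformly in $f\in\mathcal F$.*

For resampling from a single density, however that density is chosen, the threshold $s_1$ is exact.

**Theorem 3.4** *Assume $s<\nu<s_1$. Let $\check f_n$ be any sequence of data-based probability densities, possibly randomized. There exist $c>0$, a local risk $R_n$ with exponent $\alpha$, and densities $f_n\in\mathcal F$ such that, for large $n$,*

$$E_{f_n}\{R_n(\check f_n)-R_n(f_n)\}^2\ge n^c\{M_n(R_n,f_n)+n^{-2}\}.$$

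*Remark 3.4.* Thus for $s_2<\nu<s_1$, cross-validation achieves what no resampling density can. We do not settle the case $\nu=s_1$, and we do not claim that $s_2$ is best possible.

## 4 Explicit rates

In this section $d=1$ and $\alpha=1/5$, as for second order kernel estimators.

### 4.1 Nonlinear combinations of kernel estimators

Let $K=(K_1,\dots,K_q)$ be a vector of linearly independent kernels. Each is continuous on $\mathbb R$, piecewise continuously differentiable, symmetric, supported in $[-1,1]$, and has integral one. Put $h=e^\lambda n^{-1/5}$, and let $Z(x)$ be the vector of normalized errors

$$Z_j(x)=n^{2/5}\Big[(nh)^{-1}\sum_iK_j\{(x-X_i)/h\}-p(x)\Big].$$

For any Borel function $G$ of at most polynomial growth, consider

$$R_n(\lambda,p)=\int E_pG\{Z(x)\}\,dx.$$

The choice $G(z)=|z_1+\Phi(z_2-z_1,\dots,z_q-z_1)|^r$ gives the normalized $L^r$ risk of many nonlinear estimators. Examples are medians of kernel estimators, hard thresholded corrections, and local choices among $q$ bandwidths by pairwise comparison, with thresholds proportional to $n^{-2/5}$.

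With $\kappa=\frac12\int y^2K(y)\,dy$ and $N$ normal with mean zero and covariance $\int KK^{\mathsf T}$, the limiting risk is

$$R_\infty(\lambda,p)=\int EG\{e^{2\lambda}p''(x)\kappa+e^{-\lambda/2}p(x)^{1/2}N\}\,dx.$$

**Theorem 4.1** *Take $s=4$, $\nu>5$, $1/(2\nu)<\gamma<1/10$ and $f\in\mathcal F$.*

(i) *For each $\lambda$, $R_n(\lambda,\tilde f)$ is efficient and has mean squared error $O(n^{-1})$.*

(ii) *Suppose $R_\infty(\cdot,f)$ has positive second derivative on $I$ and an interior minimum. Then, for small $\eta$, $\hat\lambda$ is efficient. The bandwidths $\hat h$ and $h_0$ corresponding to $\hat\lambda$ and $\lambda_n(f)$ satisfy*

$$E_f(\hat h/h_0-1)^2=O(n^{-1}).$$

(iii) *Let $q=1$, $K\ge0$ and $G(z)=|z|^r$ with $r\ge1$, and let $f$ be nonuniform. Then the supposition in* (ii) *holds for every sufficiently large $I$.*

The case $r=1$ gives efficient root $n$ selection of the $L^1$ optimal bandwidth. For $r=2$, methods built for that problem need only about $4.25$ derivatives (see Hall and Marron 1991).

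### 4.2 Arbitrary translation equivariant estimators

Now let $T$ be any translation equivariant estimator for which $T(x)$ depends only on the data within $h=Cn^{-1/5}$ of $x$. Fix $r\ge1$, and assume that $E_p|n^{2/5}\{T(x)-p(x)\}|^{2r}$ is bounded, uniformly in $n$, in $x$, and in $p$ in a $C^2$ neighbourhood of $f$. Put

$$R_n(p)=\int E_p|n^{2/5}\{T(x)-p(x)\}|^r\,dx.$$

**Theorem 4.2** *Let $f$ be positive and infinitely differentiable, with $f''\neq0$ wherever $f'=0$, and let $0<\gamma<1/15$. For every such $T$,*

$$R_n(\tilde f)-R_n(f)=O_p(n^{-3/10+2\gamma}).$$

*For some such $T$, and every $s$ and $\eta$, there is a $c>0$ with $V_n(R_n,f)^{1/2}\ge cn^{-3/10}(\log n)^{-2}$ for large $n$.*

Root $n$ accuracy is therefore not always possible. Since $\gamma$ may be arbitrarily small, the worst case exponent in this class is $3/10$. Ordinary cross-validation has exponent $1/10$ even for linear estimators.

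## 5 Proofs

Constants $C,c>0$ may change from line to line, and $n$ is large. In Sects. 5.1–5.3 all bounds are uniform in $f$.

### 5.1 Preparatory lemmas

Assume $s_2<1/(2\gamma)<\nu$. Let $H$ be the space of $C^s$ functions with integral zero, normed by

$$\|\delta\|_*=\|\delta\|_\infty+g^s\|\delta\|_{(s)}.$$

Let $\mathcal V\subset H$ consist of the trigonometric polynomials with frequencies at most $1/g$. Put

$$a=(ng^d)^{-1/2}\log n,\qquad\rho=n^{-\varepsilon}\min(g^s,m^{-1/2}).$$

We have $\gamma(s+d/2)<1/2$ and $\gamma d<\alpha$. Under (3.1) we have $\gamma(s+d)<1/2$ and $\gamma d<\alpha/2$. Hence $\varepsilon>0$ can be fixed so that

$$a/\rho=O(n^{-\varepsilon}),\qquad\text{and, under (3.1),}\quad n^{1/2}a^2/\rho\to0.\tag{5.1}$$

The ball $\mathcal B=\{\delta\in H:\|\delta\|_*\le\rho\}$ satisfies $f+\mathcal B\subset N(f)$.

Write $b=L_g*f-f$. The Bernstein and Jackson inequalities for trigonometric approximation, with the Cauchy–Schwarz inequality, give

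$$\|v\|_*\le C\|v\|_\infty\le Cg^{-d/2}\|v\|_2\quad(v\in\mathcal V),\qquad\|b\|_*\le Cg^\nu=o(n^{-1/2}).\tag{5.2}$$

Both $\|L_g\|_\infty$ and $\|L_g\|_2^2$ are $O(g^{-d})$. Apply Bernstein's exponential inequality on a grid of polynomially many points, and then (5.2). Outside an event of negligible probability,

$$\|\hat f_g-f\|_*\le a\quad\text{and}\quad\tilde f=\hat f_g.\tag{5.3}$$

A *polynomial* on $H$ is a finite sum $P=\sum_jP_j$, where $P_j(\delta)=\bar P_j(\delta,\dots,\delta)$ and $\bar P_j$ is a symmetric $j$-linear form.

**Lemma 5.1** *Let $R_n$ be a local risk and $A>0$. There is a polynomial $P$, of degree bounded independently of $n$ and $f$, such that $|R_n(f+\delta)-P(\delta)|\le n^{-A}$ on $\mathcal B$.*

*Proof of Lemma 5.1.* Put $F_x(p,t)=E_p\ell_n(x,t)$. Use (2.4) with a large $j$, Taylor's theorem and $\rho m^{1/2}\le n^{-\varepsilon}$. On $|t-f(x)|\le\rho$, the function $F_x(f+\delta,\cdot)$ is then within $O(n^{-A-1})$ of a polynomial of degree less than $j$. It is therefore within $O(n^{-A-1})$ of its interpolant at $j$ equally spaced points $t_i=f(x)+\rho z_i$. With $l_i$ the Lagrange polynomials for the $z_i\in[-1,1]$,

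$$F_x\{f+\delta,f(x)+\delta(x)\}=\sum_il_i\{\delta(x)/\rho\}F_x(f+\delta,t_i)+O(n^{-A-1}).\tag{5.4}$$

For fixed $t$, $F_x(f+\delta,t)$ is a polynomial in $\delta$ of degree at most $n$. Let $u=\delta/f$ on $W_x$, and $u=-\int_{W_x}\delta\big/(1-\int_{W_x}f)$ elsewhere. The density $f(1+u)$ agrees with $f+\delta$ on $W_x$, so by (2.3),

$$F_x(f+\delta,t)=E_f\Big[\ell_n(x,t)\prod_i\{1+u(X_i)\}\Big]=\sum_kE_f\{\ell_n(x,t)e_k\}.$$

Here $e_k$ is the $k$th elementary symmetric function of the $u(X_i)$, and the $k$th term is the homogeneous part of degree $k$.

Since $E_fu=0$ and $nE_fu^2\le Cm\rho^2\le Cn^{-2\varepsilon}$, the $e_k$ are orthogonal and $E_fe_k^2\le(Cn^{-2\varepsilon})^k/k!$. By (2.2), the terms with $k>k_0$ total $O(n^{B-\varepsilon k_0})$. Take $k_0$ large, delete these terms in (5.4), and integrate with respect to $\mu_n$. ∎

**Lemma 5.2** *If a polynomial $P$ of bounded degree is within $\Omega$ of a constant on $\mathcal B$, then $|P_j(\delta)|\le C\Omega(\|\delta\|_*/\rho)^j$ for $j\ge1$ and $\delta\in H$.*

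*Proof of Lemma 5.2.* The coefficients of a real polynomial of bounded degree are bounded by a constant times its supremum on $[-1,1]$. Apply this to $z\mapsto P(z\rho\delta/\|\delta\|_*)$ minus the constant. ∎

**Lemma 5.3** *Let $D$ be linear on $\mathcal V$, with $|D(v)|\le\Lambda\|v\|_2$. Put $\psi(y)=D\{L_g(\cdot-y)-L_g*f\}$ and $\tau^2=\int\psi^2f$. Then*

$$\bar\psi\equiv n^{-1}\sum_i\psi(X_i)=D(\hat f_g-L_g*f),\qquad E_f\bar\psi=0,$$

$$D\{L_g*(f\psi)\}=\tau^2\le C\Lambda^2,\qquad E_f\bar\psi^4\le C\Lambda^4n^{-2}.$$

*Proof of Lemma 5.3.* The identities follow from linearity, the last one because $\int f\psi=0$. Convolution with $L_g$ is a contraction of $L^2$, so $\tau^2\le\Lambda\|f\psi\|_2\le C\Lambda\tau$. Also $\|\psi\|_\infty^2\le C\Lambda^2g^{-d}\le C\Lambda^2n$, and $E_f\bar\psi^4\le3\tau^4n^{-2}+\|\psi\|_\infty^2\tau^2n^{-3}$. ∎

**Lemma 5.4** *Let $\theta=\theta_n$ be bounded by $n^B$ on densities not exceeding $n$, and put $w=\omega_n(\theta,f)+n^{-A}$. Suppose that for each $A$ there is a linear functional $D$ on $H$ with $|D(\delta)|\le Cn^{1/2}w\|\delta\|_*$ and*

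$$|\theta(f+\delta)-\theta(f)-D(\delta)|\le o(1)\{w+D(\delta)^2/w\}\tag{5.5}$$

*uniformly for $\|\delta\|_*\le a$. Then $\theta(\tilde f)$ is efficient.*

*Proof of Lemma 5.4.* Let $v\in\mathcal V$ and $\|v\|_2\le n^{-1/2}$, so that $\|v\|_*\le a$ by (5.2). If $|D(v)|>2w$, shrink $v$ until $|D(v)|=2w$. Then (5.5) gives $|\theta(f+v)-\theta(f)|>w$, contrary to the definition of $\omega_n$. So Lemma 5.3 applies with $\Lambda=2n^{1/2}w$. In particular $\sigma=\tau n^{-1/2}\le Cw$ and $E_f\bar\psi^4\le Cw^4$.

By (5.2), $D(\hat f_g-f)=\bar\psi+D(b)=\bar\psi+o(w)$. Use (5.5) on the event (5.3). On its complement use the bound on $\theta$ and the Cauchy–Schwarz inequality. The result is

$$E_f\{\theta(\tilde f)-\theta(f)-\bar\psi\}^2=o(w^2),\tag{5.6}$$

which proves (3.3).

We next show that

$$\sigma\le V_n^{1/2}+o(w).\tag{5.7}$$

We may assume $\tau>0$. Put $v=L_g*(f\psi)/(\tau n^{1/2})$, so that $D(v)=\sigma$. For $u=f^{1/2}\psi$, the Hölder continuity and positivity of $f$ give

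$$\|f^{-1/2}L_g*(f^{1/2}u)-L_g*u\|_2\le C\|u\|_2\int|y|^{\min(\nu,1)}|L_g(y)|\,dy=o(\tau).$$

Since $\|L_g*u\|_2\le\tau$, it follows that $n\int v^2/f\le1+o(1)$.

Fix $z_0>0$. For $|z|\le z_0$ we have $\|zv\|_*\le a$, so the segment $p_z=f+zv$ lies in $N(f)$. By (5.5), $\theta(p_z)=\theta(f)+z\sigma+o(w)$. The Fisher information about $z$ in the sample is $n\int v^2/p_z\le1+o(1)$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The prior $z_0^{-1}\cos^2\{\pi z/(2z_0)\}$ has information $\pi^2/z_0^2$. Hence

$$V_n^{1/2}\ge\sigma(1+\pi^2/z_0^2)^{-1/2}-o(w).$$

As $z_0$ is arbitrary and $\sigma\le Cw$, (5.7) follows. Finally $w\le CV_n^{1/2}+n^{-A}$ by (2.6), so (5.6) and (5.7) imply (3.2). ∎

### 5.2 Proofs of Theorems 3.1 and 3.2

For Theorem 3.1 put $w=\omega_n(R_n,f)+n^{-A}$, and take $P$ from Lemma 5.1 with accuracy $n^{-A-1}$. Since $n^{1/2}\rho\ge1$, (2.6) shows that $|P-R_n(f)|\le Cn^{1/2}\rho w$ on $\mathcal B$. By Lemma 5.2,

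$$|P_j(\delta)|\le Cn^{1/2}\rho w(\|\delta\|_*/\rho)^j,\qquad j\ge1.\tag{5.8}$$

For $\|\delta\|_*\le a$, the terms with $j\ge2$ total $O(wn^{1/2}a^2/\rho)=o(w)$, by (5.1). Lemma 5.4 with $D=P_1$ now proves Theorem 3.1.

For Theorem 3.2 put $w=\omega_n(\lambda_n,f)+n^{-A}$, and let $\theta(p)$ minimize $Q(\cdot,p)=Q_n(\cdot,p)$. By (3.4), $\theta-\lambda_n$ is negligible on $N(f)$. It suffices to verify (5.5) for $\theta$.

The derivative $Q'(\lambda,p)$ is within $O(n^{-A-1})$ of a difference quotient of $R_n(\cdot,p)$ with step $n^{-A-1}$. Apply Lemma 5.1 with accuracy $n^{-2A-2}$. This gives polynomials $P^\lambda$, of degree bounded uniformly in $\lambda$, with

$$Q'(\lambda,f+\delta)=P^\lambda(\delta)+O(n^{-A-1})\quad\text{on }\mathcal B.$$

Write $\lambda_0=\theta(f)$. On $\mathcal B$,

$$|Q'(\lambda_0,f+\delta)|\le C|\theta(f+\delta)-\lambda_0|\le C\min(1,n^{1/2}\rho w).$$

Now fix $\delta$ with $\|\delta\|_*\le a$. Since $Q'(\lambda_0,f)=0$, Lemma 5.2 applied with each of these two bounds gives

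$$Q'(\lambda_0,f+\delta)=o(1),\qquad Q'(\lambda_0,f+\delta)=P_1^{\lambda_0}(\delta)+o(w).\tag{5.9}$$

It also gives $|P_1^{\lambda_0}(\cdot)|\le Cn^{1/2}w\|\cdot\|_*$.

Put $\lambda_1=\theta(f+\delta)$ and $\Delta=\lambda_1-\lambda_0$. The first part of (5.9) shows that $\Delta=o(1)$. The polynomial $P^{\lambda_1}-P^{\lambda_0}$ is $O(|\Delta|+n^{-A-1})$ throughout $\mathcal B$, because $Q''\le C$. Lemma 5.2 and the bound on $Q'''$ therefore yield

$$\begin{aligned}Q'(\lambda_1,f+\delta)-Q'(\lambda_0,f+\delta)&=Q'(\lambda_1,f)-Q'(\lambda_0,f)+O(|\Delta|a/\rho)+o(w)\\&=\{Q''(\lambda_0,f)+o(1)\}\Delta+o(w).\end{aligned}$$

By (5.9) the left side equals $-P_1^{\lambda_0}(\delta)+o(w)$. Thus $\Delta=\{1+o(1)\}D(\delta)+o(w)$, where $D=-P_1^{\lambda_0}/Q''(\lambda_0,f)$. Since $|D|\le w+D^2/w$, (5.5) holds. ∎

### 5.3 Proof of Theorem 3.3

Take $w$ and $P$ as in the proof of Theorem 3.1. The bound (5.8) did not use (3.1). Let $\delta_i$ be the kernel pilot from group $i$ minus $f$. Outside an event of negligible probability, every $\|\delta_i\|_*\le a$, and $\tilde f_S-f$ is the average $\delta_S$ of the $\delta_i$ with $i\in S$. On this event we may replace $R_n(\tilde f_S)$ by $P(\delta_S)$ in (2.5), with error $o(w)$.

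Choose $J$ so that $n^{1/2}a(a/\rho)^J\to0$. By (5.8), the parts of degree above $J$ contribute $o(w)$. For $j\le J$,

$$|S|^JP_j(\delta_S)=\sum_{(i_1,\dots,i_J)\in S^J}\bar P_j(\delta_{i_1},\dots,\delta_{i_j}).$$

By inclusion and exclusion, the alternating sum in (2.5) retains exactly the permutations of $(1,\dots,J)$. So $P_j$ contributes the average of $\bar P_j(\delta_{i_1},\dots,\delta_{i_j})$ over distinct indices.

Let $\|v\|_2\le n^{-1/2}$, and let $v,v_2,\dots,v_j\in H$ have $\|\cdot\|_*$ norms at most $a$. Put $\delta=\rho(2ja)^{-1}\sum_{i\ge2}z_iv_i$. The polynomial $P(\delta+z_1v)-P(\delta)$ is bounded by $2w$ for $z\in[-1,1]^j$. Its coefficient of $z_1\cdots z_j$ is therefore $O(w)$, which means that

$$|\bar P_j(v,v_2,\dots,v_j)|\le Cw(a/\rho)^{j-1}.\tag{5.10}$$

This covers $v=b$, and every $v\in\mathcal V$ with $\|v\|_2\le n^{-1/2}$. For $j\ge2$, condition on all groups except group $i_1$ and apply Lemma 5.3. Each term of degree $j$ then has mean square $o(w^2)$ on the event above.

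Put $D=P_1$. By (5.8) and (5.10), $D(b)=o(w)$ and Lemma 5.3 applies with $\Lambda=Cn^{1/2}w$. Discarding fewer than $J$ observations changes $\bar\psi$ by $o(w)$ in root mean square. Hence (5.6) holds for $\hat R_J$.

It remains to prove (5.7). Its proof used (5.5) only at points $zv$ with $v\in\mathcal V$ and $\|zv\|_2=O(n^{-1/2})$. At these points (5.10) gives $P_j(zv)=o(w)$ for all $j\ge2$, so that proof is still valid. ∎

### 5.4 Proof of Theorem 3.4

Choose $\beta$ with $\max\{\nu,d/(2\alpha)\}<1/(2\beta)<s_1$. Divide the torus into $k\asymp n^{\beta d}$ equal dyadic cubes, and also into $l\asymp n^\alpha$ equal dyadic cells. Then $k/l\to0$.

On the unit cube take a nonzero dyadic step function $\chi$, with $|\chi|\le1$, orthogonal to all polynomials of degree at most $s$. Take a smooth $\varphi$, supported in the interior, with $\int\varphi=0$ and $\int\chi\varphi=1$. Let $\chi_j,\varphi_j$ be their copies on the $j$th cube, with the same heights. Each $\chi_j$ is constant on cells. Put

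$$c_j(p)=\int\chi_jp,\qquad U(p)=\sum_j|c_j(p)|\le1.$$

For $\xi\in\{-1,1\}^k$ let $f_\xi=1+u\sum_j\xi_j\varphi_j$, where $u=n^{-1/2+\epsilon}$ and $0<\epsilon<\min(1/2-\beta\nu,\beta d/2)$. Then $f_\xi\in\mathcal F$ and $c_j(f_\xi)=u\xi_j/k$. Let $E$ denote expectation when $\xi$ is uniform and the sample comes from $f_\xi$.

Each functional below is a sum of polynomially many expectations of polynomially bounded statistics. Each statistic is determined by the data in one or two cells. These functionals are thus local risks, with $\mu_n$ uniform on a finite set of labels and with no dependence on $t$.

*Linear functionals.* The functional $R^\xi=\sum_j\xi_jc_j$ is the mean of a function bounded by one, so $M_n\le n^{-1}$. Also $R^\xi(f_\xi)=u$. If $E_{f_\xi}R^\xi(\check f_n)<u/2$ for some $\xi$, the required inequality holds at this $n$. Otherwise

$$u/2\le E\sum_jE(\xi_j\mid X_1,\dots,X_n)\,c_j(\check f_n).$$

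The posterior mean here is $\tanh[\sum_i\operatorname{artanh}\{u\varphi_j(X_i)\}]$. Given $\xi$, the summands are $O(u)$, with mean and variance $O(u^2/k)$. Since $nu^2/k\to0$, Bernstein's inequality bounds all the posterior means by $u(n/k)^{1/2}\log n$ in absolute value, except with negligible probability. Consequently

$$EU(\check f_n)\ge c(k/n)^{1/2}/\log n.\tag{5.11}$$

*The case $s_1=s+d$.* Take $R(p)=k\sum_jc_j(p)^2\ge U(p)^2$. Since $R(f_\xi)=u^2$, (5.11) gives

$$E\{R(\check f_n)-R(f_\xi)\}\ge ck/(n\log^2n).\tag{5.12}$$

For $p\in N(f_\xi)$, Taylor expansion gives $k|c_j(p)|\le Cn^{-\beta s}$. The $U$-statistic with kernel $k\sum_j\chi_j(x)\chi_j(y)$ is unbiased for $R(p)$. Its variance is at most $C(n^{-1-2\beta s}+kn^{-2})$, which therefore bounds $M_n$. Because $\beta(s+d)>1/2$, the square of (5.12) exceeds $M_n+n^{-2}$ by a positive power of $n$.

*The case $s_1=d/\alpha$.* Let $N_i$ be the cell counts and $\bar m=n/l$. Take

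$$R(p)=E_p\,l^{-1}\sum_i\{1+(N_i-\bar m)^2/\bar m\}^{1/2}.$$

Moving one observation changes the statistic by at most $2l^{-1}\bar m^{-1/2}$. The Efron–Stein inequality gives $M_n\le C/l$.

We may write $R(p)=l^{-1}\sum_i\Psi(y_i)$, where $y_i=\bar m^{1/2}(\bar p_i-1)$ and $\bar p_i$ is the average of $p$ on cell $i$. The second derivative of a binomial expectation in its success probability is $n(n-1)$ times an expected second difference, taken with $n-2$ trials. This shows that $0\le\Psi''\le1$, and with Chebyshev's inequality that $\Psi''\ge c$ on $[-1,1]$.

Let $\Upsilon(y)$ equal $y^2/2$ for $|y|\le1$ and $|y|-1/2$ otherwise. We have $\sum_iy_i=0$ and $l^{-1}\sum_i|y_i|\ge\bar m^{1/2}U(p)$. Hence, by convexity of $\Upsilon$,

$$R(p)-R(1)\ge c\Upsilon\{\bar m^{1/2}U(p)\},\qquad R(f_\xi)-R(1)\le C\bar mu^2.$$

Jensen's inequality and (5.11) now give

$$E\{R(\check f_n)-R(f_\xi)\}\ge ck/(l\log^2n).$$

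Because $\beta d>\alpha/2$, the square of this exceeds $C/l+n^{-2}$ by a positive power of $n$.

In either case, take $f_n=f_\xi$ for a $\xi$ at which the bias is at least its average. ∎

### 5.5 Proof of Theorem 4.1

*A smooth approximation to the sampling distribution.* Fix $x$ and $p\in\mathcal P$. Put $\tau=e^{-\lambda}n^{-2/5}$, and write $Z(x)=Y+\beta$ with $EY=0$. Thus $Y$ is the centred version of $\tau\sum_iK\{(x-X_i)/h\}$. Let $\phi$ be its characteristic function, and put $E_j(v)=\int_0^1(1-t)^{j-1}e^{itv}dt$. Since $nh\tau^2=e^{-\lambda}$, for $|u|\le\log n$ we have

$$\log\phi(u)=-e^{-\lambda}\int(u\cdot K)^2E_2(\tau u\cdot K)\,p(x-hy)\,dy+he^{-\lambda}\Theta^2F(h\tau\Theta).\tag{5.13}$$

Here $K=K(y)$, $F(z)=\{\log(1+z)-z\}/z^2$, and

$$\Theta=i\int(u\cdot K)E_1(\tau u\cdot K)\,p(x-hy)\,dy.$$

In this range $|\phi(u)|\le e^{-c|u|^2}$, and every $u$-derivative of (5.13) is bounded by a fixed polynomial in $|u|$.

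Let $\varpi$ be the inverse Fourier transform of $\phi(u)\chi(u/\log n)$. Here $\chi$ is smooth and even, equals one for $|u|\le1/2$, and vanishes for $|u|\ge1$. Then $\varpi$ and its derivatives decrease faster than any power, uniformly in $n,x,\lambda,p$. We claim that, uniformly for $|\beta|\le n$,

$$EG(Y+\beta)-\Gamma(\beta)\ \text{ is negligible, where }\ \Gamma(\beta)=\int G(z)\varpi(z-\beta)\,dz.\tag{5.14}$$

We use the standard device of splitting off a smooth component. The derivatives $K_j'$ are linearly independent, so $(y_1,\dots,y_q)\mapsto\sum_iK(y_i)$ is a local diffeomorphism somewhere. Given which observations lie in $[x-h,x+h]$, their rescaled positions are independent, with densities bounded below on $[-1,1]$. Group them in blocks of $q$. The law of each block sum of $K$ is then a mixture that gives fixed positive weight to a fixed smooth, compactly supported density $\zeta$.

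Except with negligible probability, at least $n_0=\lceil cn^{4/5}\rceil$ block sums are drawn from $\zeta$. Also $|\hat\zeta(v)|\le(1+c|v|^2)^{-1}$. After removal of a measure of negligible mass, the law of $Y$ therefore has Fourier transform bounded by $(1+c|u|^2/n_0)^{-n_0}$. This bound has negligible integral over $|u|\ge\frac12\log n$. By Fourier inversion, the remaining measure has a density that differs negligibly from $\varpi$ in supremum norm. Since $|Y|\le n$, $G$ grows polynomially and $\varpi$ decreases rapidly, (5.14) follows.

Replacing the target $p(x)$ by $t$ adds $n^{2/5}\{p(x)-t\}$ to each coordinate of $\beta$. So (5.14) proves (2.4), and $R_n(\lambda,\cdot)$ is a local risk with $\alpha=1/5$. Here $s_1=5$, and (3.1) holds.

*The modulus.* Now let $p\in N(f)$, and define $Q(\lambda,p)=\int\Gamma(\beta)\,dx$. Both $\Gamma$ and $\beta$ depend on $(\lambda,x,p)$. By symmetry of the kernels,

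$$\begin{aligned}\beta&=e^{2\lambda}\int\!\!\int_0^1y^2K(y)(1-t)\,p''(x-thy)\,dt\,dy,\\ \partial_\lambda\beta&=e^{2\lambda}\int\!\!\int_0^1y^2K(y)\,p''(x-thy)\,dt\,dy.\end{aligned}\tag{5.15}$$

As $p$ is bounded in $C^4$, both expressions have bounded derivatives up to order two in $(\lambda,x)$. The polynomial bounds on (5.13) persist after up to three differentiations in $(\lambda,x)$, and so does the rapid decrease of $\varpi$. Hence $Q'''$ is bounded. Moreover $\Xi(\lambda,x)=(\nabla\Gamma)(\beta)$ and $\partial_\lambda\Xi$ have two bounded derivatives in $x$.

Let $p+v\in N(f)$ with $\|v\|_2\le n^{-1/2}$. Differentiate $Q$ and $Q'$ along the segment from $p$ to $p+v$. Two kinds of term arise.

The terms from variation of $\beta$ or $\partial_\lambda\beta$ are integrals of $\Xi$ or $\partial_\lambda\Xi$ against the expressions (5.15), with $v''$ in place of $p''$. Two integrations by parts bound them by $C\|v\|_1$.

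The terms from variation of $\varpi$ are bounded by $C(\|v\|_1+h\|v'\|_1)$, by (5.13). Here $\|v'\|_2\le\|v\|_2^{3/4}\|v^{(4)}\|_2^{1/4}\le Cn^{-3/8}$, so $h\|v'\|_1=o(n^{-1/2})$.

Together these bounds give

$$|Q(\lambda,p+v)-Q(\lambda,p)|+|Q'(\lambda,p+v)-Q'(\lambda,p)|\le Cn^{-1/2}.\tag{5.16}$$

Thus $\omega_n=O(n^{-1/2})$ for the risk, and Theorem 3.1 proves (i).

*Curvature.* By (5.13) and (5.15), $Q(\lambda,p)\to R_\infty(\lambda,p)$ uniformly on $I\times N(f)$. Also $R_\infty(\lambda,p)-R_\infty(\lambda,f)=O(\eta)$. The third derivatives in $\lambda$ are bounded. By interpolation, the first two derivatives of $Q(\cdot,p)-R_\infty(\cdot,f)$ are uniformly small when $\eta$ is small and $n$ is large. This gives (3.4). Then (5.16) shows that $\omega_n(\lambda_n,f)=O(n^{-1/2})$, and Theorem 3.2 proves (ii).

For (iii), the function $\Psi(y,z)=E|y+zN|^r$ is convex, homogeneous of degree $r$, and nondecreasing in each of $y,z\ge0$. Along $y=e^{2\lambda}\kappa|f''(x)|$ and $z=e^{-\lambda/2}f(x)^{1/2}$, its second derivative in $\lambda$ is at least

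$$4y\Psi_y+\tfrac14z\Psi_z\ge\tfrac14r\Psi>0.$$

Since $f''$ is not identically zero, $R_\infty(\lambda,f)\to\infty$ as $\lambda\to\pm\infty$. ∎

### 5.6 Proof of Theorem 4.2

*Upper bound.* Let $F(p,x)$ be the integrand of $R_n(p)$. For $p$ in the given neighbourhood of $f$,

$$|F(p,y)-F(f,x)|\le Cn^{2/5}\Delta,\qquad\Delta=\sup_{|u|\le h}|p(y+u)-f(x+u)|.\tag{5.17}$$

This is trivial if $n^{2/5}\Delta>1$. Otherwise translate both windows to the origin. The Hellinger distance between the laws of the two windowed samples is $O\{(nh)^{1/2}\Delta\}$, and the normalized targets differ by at most $n^{2/5}\Delta$. The moment assumption and the Cauchy–Schwarz inequality then give (5.17).

Put $p=\tilde f=f+\delta$ and $\epsilon=a/g$. By (5.3) with $s=1$ and $s=2$, with probability tending to one we have $\|\delta\|_{(1)}\le\epsilon$ and $\|\delta\|_{(2)}=o(1)$. Since $\gamma<1/15$, $\epsilon=o(h^2)$. Define

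$$y(x)=x-\frac{\delta(x)f'(x)}{f'(x)^2+h^2},\qquad\vartheta(x)=\frac1{|f'(x)|+h}.$$

Then $|y-x|\le C\epsilon\vartheta\le h$ and $|y'-1|\le C\epsilon\vartheta^2=o(1)$, so $y$ is a diffeomorphism of the circle. For $|u|\le h$, Taylor expansion gives

$$p(y+u)-f(x+u)=\delta(x)+(y-x)f'(x)+O(h|y-x|+h\epsilon)=O(\epsilon h\vartheta).$$

The critical points of $f$ are nondegenerate, so $\int\vartheta=O(\log n)$ and $\int\vartheta^2=O(1/h)$. Substitute $y=y(x)$ in the integral defining $R_n(p)$ and use (5.17). This gives

$$|R_n(p)-R_n(f)|\le C\epsilon(n^{2/5}h\log n+h^{-1})=O(n^{-3/10+3\gamma/2}\log^2n).$$

*Lower bound.* Let $\hat f_h$ be a kernel estimator with a smooth symmetric kernel supported in $[-1,1]$. Put $t_n=n^{-1/5}\log n$, and let $\mathcal C$ be the plane curve traced by $(f,f')$. For a constant $C_1$, define

$$T(x)=\hat f_h(x)+C_1n^{-2/5}\,\mathbf 1\big[\operatorname{dist}\{(\hat f_h(x),\hat f_h'(x)),\mathcal C\}>t_n\big].$$

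This estimator meets the assumptions. For $p$ in a $C^2$ ball, $(\hat f_h(x),\hat f_h'(x))$ is within $t_n$ of $(p(x),p'(x))$ except with negligible probability. So $\limsup R_n(f)$ has a bound not depending on $C_1$.

Let $p_z=f+z(f-1)$, and let $x_0$ maximize $f$. The map $(x,z)\mapsto(p_z(x),p_z'(x))$ is a diffeomorphism near $(x_0,0)$, because $f(x_0)>1$ and $f''(x_0)\ne0$. The $2t_n$-neighbourhood of $\mathcal C$ has area $O(t_n)$. By Fubini's theorem there is a $z\in[0,t_n\log n]$ such that $(p_z(x),p_z'(x))$ lies outside that neighbourhood for all $x$ in a fixed interval about $x_0$, apart from a set of measure $O(1/\log n)$.

For this $z$ and large $C_1$, we get $R_n(p_z)\ge c(C_1-C)^r\ge R_n(f)+1$. By (2.6),

$$CV_n^{1/2}\ge\omega_n\ge(1+Cn^{1/2}t_n\log n)^{-1}\ge cn^{-3/10}(\log n)^{-2}.$$

This completes the proof. ∎
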